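\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RU}{\overline{R}^{\mathrm{up}}}
\newcommand{\RD}{\overline{R}^{\mathrm{dn}}}
\newcommand{\SU}{\overline{P}^{\mathrm{su}}}
\newcommand{\SD}{\overline{P}^{\mathrm{sd}}}
\newcommand{\Pup}{\overline{P}}
\newcommand{\Plow}{\underline{P}}
\newcommand{\Ld}{L^{\mathrm{dn}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\opt}{\operatorname{opt}}

\begin{document}
\title{Tight Formulations for Unit Commitment on Scenario Trees: Convex Hulls of Almost Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic unit commitment (UC) models repeat the constraints of a generator at every node of a scenario tree, so they need formulations that are both tight and small. Elgersma et al.\ recently described the convex hull of a unit with ramping limits and start-up and shut-down capabilities for two deterministic periods. We treat the same unit on any scenario tree with $N$ nodes and $T$ periods. Its convex hull has an extended formulation of size $qNL\,2^{O(\sqrt{\log T})}$, where $L$ is the minimum up time, $q\le2$ for equal ramp rates, and $q\le T$ always. Unlike the known dynamic programming formulation, this bound does not depend on how slowly the unit ramps. We also prove that $\Omega(NL)$ inequalities can be necessary, even with equal rates and only two scenarios. For every fixed rational ratio of the rates, this determines the worst-case size of the convex hull up to a factor $T^{o(1)}$.
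\end{abstract}

\section*{Nomenclature}
\noindent\textit{Sets and indices:}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\RU,\RD$}]
\item[$n\in\mathcal N$] nodes of the scenario tree, $N=|\mathcal N|$
\item[$n^-,\ch(n)$] parent and children of node $n$
\item[$t(n)$] period of node $n$, from $1$ (root) to $T$ (all leaves)
\item[$\tau(n)$] $=T-t(n)$
\item[$\mathcal A_k(n)$] $n$ and its $k-1$ nearest ancestors, without the root
\end{IEEEdescription}
\noindent\textit{Parameters:}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\RU,\RD$}]
\item[$\Plow,\Pup$] generation limits
\item[$\RU,\RD$] ramp rates, both positive
\item[$\SU,\SD$] start-up and shut-down capabilities
\item[$L,\Ld$] minimum up and down times, at most $T$
\item[$\rho$] $=\RD/(\RU+\RD)$
\item[$q$] the smaller of $T$ and the denominator of $\rho$ ($q=T$ if $\rho$ is irrational)
\end{IEEEdescription}
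\noindent\textit{Variables:}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\RU,\RD$}]
\item[$p_n$] output at node $n$
\item[$u_n,v_n,w_n$] commitment, start-up and shut-down at node $n$
\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{U}{nit} commitment (UC) decides when generators run and how much they produce. Under uncertain demand or prices, these decisions are attached to the nodes of a scenario tree. The resulting mixed-integer programs are large, and their solution depends on the strength of the linear relaxation of each unit. The strongest relaxation is the convex hull of the unit's feasible schedules. This paper asks how large a description of that hull has to be.

Much is known for a single scenario. Without ramping, the hull has a linear number of facets~\cite{rajan,gentile}. Damc\i-Kurt et al.~\cite{damci} described the two-period hulls for ramping up and for ramping down separately. Elgersma et al.~\cite{elgersma} proved that together they give the two-period hull of the full model, which they call Model II-E2; see also Tian et al.~\cite{tian}. Pan and Guan treated three periods~\cite{pan3}, and longer horizons in special cases~\cite{panT}. With auxiliary variables, the hull for any horizon has a formulation of size $O(T^3)$~\cite{knueven,guan,bacci}, which keeps one copy of the dispatch variables for each interval in which the unit may be up.

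That construction does not carry over to scenario trees, where the intervals become subtrees and can be exponentially many. Jiang et al.~\cite{jiang} described the hull of the minimum up and down time constraints on a tree. With ramping at equal rates, Pan and Guan~\cite{panS} obtained the hull for two periods and for some three-period cases. The closest earlier result is by Guan et al.~\cite{guan}, who turned a dynamic program into an extended formulation for any tree, again with equal rates. Its size is linear in $N$ when the parameters of the unit count as constants. However, a dynamic program over output levels and elapsed up times has on the order of $NLK$ states, where $K$ is the number of periods needed to ramp from $\Plow$ to $\Pup$. When the time step is refined, both $L$ and $K$ grow in proportion to $T$, and this number becomes $NT^2$.

We show that the factor $K$ can essentially be removed, and that the factor $L$ cannot. The contributions are as follows:
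\begin{enumerate}
\item We give an extended formulation of size $qNL\,2^{O(\sqrt{\log T})}$ for the hull of Model II-E2 on any scenario tree and for any ramp rates (Theorem~\ref{thm:upper}). It extends to investment problems.
\item We prove that $\Omega(NL)$ inequalities can be necessary for equal rates, whichever auxiliary variables are used (Theorem~\ref{thm:lower}). In particular, two scenarios can already force $\Omega(T^2)$ inequalities.
\end{enumerate}

Section~\ref{sec:background} defines the model and recalls how recursions give formulations. Section~\ref{sec:main} proves both bounds. One technical proof is placed in the appendix.

\section{Background Stochastic UC Modeling}
\label{sec:background}

\subsection{Unit commitment on a scenario tree}

We impose Model II-E2 of~\cite{elgersma} along every scenario. Only its mixed-integer solutions matter here, so we state it with the simplest valid constraints. No history before the root is prescribed. The variables $v_n,w_n$ and constraints~\eqref{eq:logic}--\eqref{eq:rd} exist at all nodes except the root.

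\noindent\hrulefill\\
\textbf{Model II-E2 on a tree}: Generation limits, ramping, start-up and shut-down capabilities, minimum up and down times
\begin{subequations}
\label{eq:model}
\begin{align}
&\Plow u_n\le p_n\le \Pup u_n\\
&u_n-u_{n^-}=v_n-w_n\label{eq:logic}\\
&\textstyle\sum_{m\in\mathcal A_L(n)}v_m\le u_n\\
&\textstyle\sum_{m\in\mathcal A_{\Ld}(n)}w_m\le 1-u_n\\
&p_n-p_{n^-}\le \RU u_{n^-}+\SU v_n\\
&p_{n^-}-p_n\le \RD u_n+\SD w_n\label{eq:rd}\\
&u_n,v_n,w_n\in\{0,1\}
\end{align}
\end{subequations}
\noindent\hrule\vspace{8pt}

Let $X$ be the set of solutions, which we call \emph{schedules}. As in~\cite{elgersma}, the capabilities lie in $[\Plow,\Pup]$ and satisfy $\SU\le\Plow+\RU$ and $\SD\le\Plow+\RD$.

An \emph{extended formulation} of a polytope is a linear system whose solution set projects onto it. The \emph{size} of a system is its total number of variables, constraints and nonzero coefficients. We write $O^*(f)$ for $f\cdot2^{O(\sqrt{\log T})}$. This notation absorbs powers of $\log T$. All hidden constants are absolute.

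\subsection{Output levels}

Put $R=\RU+\RD$ and define
\[
x_n=(p_n-\Plow u_n)/R,\qquad y_n=x_n-x_{n^-}+\rho u_n,
\]
with $x_{n^-}=0$ at the root. Let $\kappa$, $\sigma^{\rm su}$ and $\sigma^{\rm sd}$ be the values of $(P-\Plow)/R$ for $P=\Pup$, $\SU$ and $\SD$. Then $\sigma^{\rm su},\sigma^{\rm sd}<1$, and a unit that is up has $0\le x_n\le\kappa$. If it is up at both $n^-$ and $n$, the ramping limits read $0\le y_n\le1$. In particular, $x$ changes by less than $1$ per period.

Let $\Theta$ be the set of fractional parts of the numbers $b+t\rho$ with $b\in\{0,\kappa,\sigma^{\rm su},\sigma^{\rm sd}\}$ and $1\le t\le T$. Then $|\Theta|\le4q$. We call $x\in[0,\kappa]$ a \emph{level} of period $t$ if $x+t\rho\in\Theta+\Z$. The following observation is standard; compare~\cite{guan,conforti}.

\begin{lemma}
\label{lem:levels}
In every vertex of $\conv(X)$, $x_n$ is a level of period $t(n)$ whenever $u_n=1$.
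\end{lemma}
\begin{proof}
Fix the commitment and use the variables $x_n+t(n)\rho$ at the nodes that are up. Their bounds lie in $\Theta+\Z$, and the other constraints bound differences by $0$ and $1$. In a vertex, each variable is joined to a tight bound by tight difference constraints.
\end{proof}

\subsection{From recursions to formulations}
\label{sec:recursion}

We work with the vector $\xi=(y,u,v,w)$, from which $p$ is recovered by a system of size $O(N)$. For an objective $c=(c^y,c^u,c^v,c^w)$, let $\opt(c)$ be the minimum of $c\cdot\xi$ over all schedules. Suppose that a system $\mathbf Ac+\mathbf B\eta\ge\mathbf bz$ has a solution $\eta$ exactly when $z\le\opt(c)$. A point $\xi$ lies in $\conv(X)$ if and only if $c\cdot\xi\ge z$ for all solutions $(c,\eta,z)$. By Farkas' lemma, this holds if and only if there is a vector $\mu$ with
\begin{equation}
\label{eq:dual}
\mathbf A^\top\mu=\xi,\quad \mathbf B^\top\mu=0,\quad \mathbf b^\top\mu=1,\quad \mu\ge0.
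\end{equation}
Thus~\eqref{eq:dual} is an extended formulation whose size has the same order.

Dynamic programs supply such systems~\cite{martin}. Consider a list of quantities, each defined as the minimum of finitely many expressions. Let each expression be a linear function of $c$ plus a nonnegative combination of earlier quantities. Make each quantity a variable, and require it to be at most each of its expressions. The true values solve this system, and by induction no solution exceeds them.

Both properties survive if a group of inequalities is replaced by a smaller system that implies them and that the true values satisfy. We call a homogeneous linear system with auxiliary variables a \emph{test}. It \emph{accepts} a vector if the auxiliary variables can be chosen feasibly. The accepted vectors form a convex cone.

\section{Convex Hull Formulations}
\label{sec:main}

Both bounds concern the conditions
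\begin{equation}
\label{eq:three}
\varphi(i)+\psi(k)+Z(k-i)\ge0\qquad\forall\, i,k\in\{0,\dots,h-1\}
\end{equation}
on three sequences $\varphi,\psi,Z$. These $h^2$ inequalities can be compressed to almost linear size when $Z$ is convex, and ramping only produces convex sequences. Without convexity they cannot be compressed, and a minimum up time on a tree produces that case as well.

\subsection{Convolution with a convex sequence}

A matrix $F$ is \emph{Monge} if $F_{ik}+F_{i'k'}\le F_{ik'}+F_{i'k}$ whenever $i<i'$ and $k<k'$. If $Z$ is convex and $(a_i)$, $(b_k)$ are nondecreasing, then $Z(b_k-a_i)$ is Monge. Hoffman~\cite{hoffman} proved that, among the nonnegative matrices with given row and column sums, the north-west corner solution minimizes $\langle\cdot,F\rangle$ for every Monge matrix $F$. We use the following consequence.

\begin{lemma}
\label{lem:split}
Let $F^1,\dots,F^r$ be Monge, and suppose that $\varphi_i+\psi_k+\sum_\nu F^\nu_{ik}\ge0$ for all $i,k$. Then there are decompositions $\varphi=\sum_\nu\varphi^\nu$ and $\psi=\sum_\nu\psi^\nu$ with $\varphi^\nu_i+\psi^\nu_k+F^\nu_{ik}\ge0$ for all $i,k,\nu$.
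\end{lemma}
\begin{proof}
Otherwise, Farkas' lemma gives matrices $\pi^\nu\ge0$ with common row sums $\alpha$ and column sums $\beta$ such that $\alpha\cdot\varphi+\beta\cdot\psi+\sum_\nu\langle\pi^\nu,F^\nu\rangle<0$. This remains true when every $\pi^\nu$ is replaced by the north-west corner solution for $(\alpha,\beta)$, which contradicts the hypothesis.
\end{proof}

For convex $Z$, conditions~\eqref{eq:three} can be checked in linear time~\cite{smawk}. That algorithm branches on its input, so it does not give a linear system. The next lemma, proved in the appendix, does.

\begin{lemma}
\label{lem:core}
There is a test of size $h\,2^{O(\sqrt{\log h})}$ that implies~\eqref{eq:three} and accepts every solution of~\eqref{eq:three} in which $Z$ is convex.
\end{lemma}

We need it for levels in place of integers.

\begin{lemma}
\label{lem:conv}
Let $Y,Y'\subset\Theta+\Z$ each lie in an interval of length $h=O(T)$, with $h\ge1$. Let $Z$ be given at $0,1,\dots,s$, where $s\le h$, and interpolated linearly. There is a test of size $O^*(qh)$ that implies
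\[
\varphi(a)\le Z(b-a)+\psi(b)
\]
for all $a\in Y$ and $b\in Y'$ with $0\le b-a\le s$, and that accepts whenever these inequalities hold and $Z$ is convex.
\end{lemma}
\begin{proof}
We may assume that some such pair exists. Extend $Z$ by $O(h)$ auxiliary values and impose the inequalities for all pairs. Nothing is lost, because a convex $Z$ has a convex extension that is steep enough to satisfy the new inequalities. For $\theta$ uniform in $[0,1)$, the integer $\lfloor b+\theta\rfloor-\lfloor a+\theta\rfloor$ is a rounding of $b-a$ with mean $b-a$. Hence
\begin{equation}
\label{eq:round}
Z(b-a)=\sum_\theta\lambda_\theta Z(\lfloor b+\theta\rfloor-\lfloor a+\theta\rfloor).
\end{equation}
Here $\theta$ runs over representatives of the at most $|\Theta|+1$ intervals on which all roundings are constant, and $\lambda_\theta>0$ is the length of the interval.

For each $\theta$, introduce sequences $\varphi^\theta,\psi^\theta$ on integer intervals of a common length $O(h)$, and apply Lemma~\ref{lem:core} to $(\varphi^\theta,\psi^\theta,Z)$. Add the constraints
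\begin{align*}
-\varphi(a)&\ge\textstyle\sum_\theta\lambda_\theta\varphi^\theta(\lfloor a+\theta\rfloor),\\
\psi(b)&\ge\textstyle\sum_\theta\lambda_\theta\psi^\theta(\lfloor b+\theta\rfloor).
\end{align*}
Each rounding changes $O(h)$ times as $a$ or $b$ increases. The right-hand sides can therefore be written as running sums, with $O(qh)$ nonzeros in total. By~\eqref{eq:round}, this test implies the required inequalities.

Conversely, let them hold with $Z$ convex. The terms of~\eqref{eq:round} are Monge, so Lemma~\ref{lem:split} splits $-\varphi$ and $\psi$ among them. Replace each part by its minimum over the points with the same rounding, and divide by $\lambda_\theta$. Use a large value at integers that are not attained. The resulting $\varphi^\theta,\psi^\theta$ pass the test.
\end{proof}

\subsection{Ramping between branching nodes}

By Lemma~\ref{lem:levels}, we may restrict the output to levels when computing $\opt(c)$. Let $V_n(x)$ be the least cost of the proper descendants of $n$, given that the unit is up at $n$ at level $x$ and has met its minimum up time. Let $O_n$ be the corresponding cost when the unit is down at $n$ and has met its minimum down time. A shut-down at node $m$ from level $x$ gives the subtree of $m$ the least cost $D_m-c^y_mx$, where
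\begin{equation}
\label{eq:down}
D_m=c^w_m+\textstyle\sum_{n}O_n,
\end{equation}
and the sum is over the nodes of that subtree in period $t(m)+\Ld-1$. A child $m$ of $n$ therefore contributes
\begin{equation}
\label{eq:step}
\min\Bigl\{\min_{x'}\bigl[c^u_m+c^y_m(x'-x+\rho)+V_m(x')\bigr],\ D_m-c^y_mx\Bigr\}
\end{equation}
to $V_n(x)$. Here $x'$ runs over the levels with $0\le x'-x+\rho\le1$, and the last option is present only if $x\le\sigma^{\rm sd}$.

We evaluate~\eqref{eq:step} only near the generation limits, and take longer steps elsewhere. Write $d(x)=\min\{x,\kappa-x\}$. Call the root, the leaves and the nodes with several children \emph{junctions}. A \emph{chain} is a path $n_0,\dots,n_\ell$ from one junction down to the next. Let $W_0$ be the contribution of $n_1$ to $V_{n_0}$, and let $W_j=V_{n_j}$ for $j\ge1$.

\begin{lemma}
\label{lem:chain}
Let $\ell\le h\le T$ and $1\le\lambda\le T$. Given $W_\ell$ and the values $D_m$, there is a recursion for $W_0(x)$ with $d(x)\le h$, and for $W_j(x)$ with $0<j<\ell$ and $d(x)\le\lambda$, that has a system of size $O^*(q(h+\lambda\ell))$. The same holds if shut-downs are forbidden on the chain.
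\end{lemma}
\begin{proof}
Let $s_0$ be the least power of two with $s_0\ge h$. For $0<j<\ell$, let $s_j$ be the largest power of two dividing $j$. We store $W_j(x)$ whenever $j<\ell$ and $d(x)\le\lambda+3s_j$.

If $d(x)\le2$, use~\eqref{eq:step}. Its successors have $d(x')\le3$, so their values are stored or given.

Otherwise, let $s$ be the largest power of two with $s\le s_j$ and $s+1<d(x)$, and put $j'=\min\{j+s,\ell\}$. Up to position $j'$, the unit can neither reach a generation limit nor shut down. Hence
\begin{equation}
\label{eq:jump}
W_j(x)=\min_{x'}\bigl[Z_{jj'}\bigl(x'-x+(j'-j)\rho\bigr)+W_{j'}(x')\bigr].
\end{equation}
Here $Z_{jj'}(\omega)$, for $0\le\omega\le j'-j$, is the least cost of the nodes $n_{j+1},\dots,n_{j'}$ when their variables $y\in[0,1]$ sum to $\omega$. The cheapest variables are filled first, so $Z_{jj'}$ is convex and linear between integers. At most one variable is fractional, so the intermediate outputs are levels.

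We check that the successors in~\eqref{eq:jump} are stored when $j'<\ell$. If $s<s_j$, then $d(x)\le2s+1$ and $s_{j'}=s$, so $d(x')\le1+3s_{j'}$. If $s=s_j$, then $j>0$ and $s_{j'}\ge2s$, so $d(x')\le\lambda+4s\le\lambda+3s_{j'}$.

The levels that use a given pair $(j,s)$ lie in two intervals of length $O(\lambda+s)$, as do their successors. Lemma~\ref{lem:conv} replaces their inequalities by a test of size $O^*(q(\lambda+s))$. It also handles the inner minimum of~\eqref{eq:step}, with size $O^*(q)$ per node. Since $\sum_js_j=O(h+\ell\log\ell)$, the total is $O^*(q(h+\lambda\ell))$.

Finally, each segment $(j,j']$ is a dyadic interval cut off at $\ell$. It is a single step, or the union of two shorter such segments with functions $Z',Z''$. In the latter case, $Z_{jj'}(\omega)=\min_{\omega'}[Z'(\omega-\omega')+Z''(\omega')]$ on the integers. Lemma~\ref{lem:conv} applies to these equations as well, and adds $O^*(q\ell)$ in total.
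\end{proof}

\subsection{The full model on a scenario tree}

\begin{theorem}
\label{thm:upper}
For every scenario tree and every unit, $\conv(X)$ has an extended formulation of size $qNL\,2^{O(\sqrt{\log T})}$.
\end{theorem}
\begin{proof}
By Section~\ref{sec:recursion}, it suffices to give a system of this size for $z\le\opt(c)$.

\emph{Units that have met their minimum up time.} If $d(x)>\tau(n)+1$, no descendant of $n$ can reach a generation limit or shut down. Then $V_n(x)$ equals
\[
V^\circ_n=\sum_{m\in\ch(n)}\bigl(V^\circ_m+c^u_m+\min\{0,c^y_m\}\bigr).
\]
Apply Lemma~\ref{lem:chain} to every chain, with $h=\tau(n_0)+1$ and $\lambda=L$. At a junction $n$, add the contributions of its chains if $d(x)\le\tau(n)+1$, and use $V^\circ_n$ otherwise. This provides $V_n$ at all levels of every junction, and at the levels with $d(x)\le L$ of every other node.

Each child beyond the first starts a new path of $\tau(n)$ nodes, so $\sum_n(|\ch(n)|-1)\tau(n)=N-T$. The values of $h$ therefore sum to $O(N)$. The lengths of the chains sum to $N-1$. This part has size $O^*(qNL)$.

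\emph{Units that have just started.} Let $U_a$ be the least cost of the subtree of $a$, given a start-up at $a$.

If $t(a)+L-1>T$, the unit stays up in the whole subtree. Then $U_a$ is the value of a linear program, and its dual expresses the lower bounds on $U_a$ by a system of size proportional to the subtree. Each node lies in fewer than $L$ such subtrees, so these systems have total size $O(NL)$.

Otherwise, cut the subtree of $a$ after period $t(a)+L-1$. On this truncated tree, define $V^a_n$ by the recursion without shut-downs, with $V^a_n=V_n$ at its leaves. Then
\[
U_a=c^v_a+c^u_a+\min_{x\le\sigma^{\rm su}}\bigl[c^y_a(x+\rho)+V^a_a(x)\bigr].
\]
We keep only the states with $x\le t(n)-t(a)+1$. They are closed under taking successors and satisfy $d(x)\le L$, so the values needed at the leaves are available. Apply Lemma~\ref{lem:chain} to the chains of the truncated tree, with $h=L$ and $\lambda=1$. A tree with $k$ leaves has fewer than $2k$ chains, so the size is $O^*(qLk)$. Every node is a leaf of at most one truncated tree. The total is again $O^*(qNL)$.

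\emph{Units that are down.} We have $O_n=\sum_{m\in\ch(n)}\min\{O_m,U_m\}$. Each $O_n$ occurs in at most one of the sums~\eqref{eq:down}, so this part has size $O(N)$.

At the root $n$, finally,
\[
\opt(c)=\min\Bigl\{O_n,\ \min_x\bigl[c^u_n+c^y_n(x+\rho)+V_n(x)\bigr]\Bigr\}.
\]
There are $O(qT)$ levels with $d(x)\le T$. On the other levels $V_n$ is constant, so only the smallest and the largest of them are needed.
\end{proof}

\subsection{Convolution without convexity}

We now turn to the lower bound. For a finite set $Q\subset\Z^2$, let
\[
P_Q=\conv\{(e_i,e_k,e_{i+k}):(i,k)\in Q\},
\]
where the $e_j$ are unit vectors. We identify the vertices of $P_Q$ with $Q$. When $Q$ is a grid, its valid inequalities are the solutions of~\eqref{eq:three}, up to reversing $i$.

The next proof uses the covering bound of Yannakakis~\cite{yannakakis}. Its faces come from the sum-free sets of Erd\H{o}s~\cite{erdos}, combined by a majority rule in the spirit of Ruzsa's niveau sets~\cite{ruzsa}.

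\begin{lemma}
\label{lem:hard}
If $|Q|\ge2$, every extended formulation of $P_Q$ has $\Omega(|Q|)$ inequalities.
\end{lemma}
\begin{proof}
Take a formulation with $s$ inequalities and fix a preimage of each vertex. Let $C_j\subseteq Q$ contain the vertices whose preimage is slack in inequality $j$. The preimage of a nonempty face is obtained by making some inequalities tight. Thus, for every face $F$ and vertex $a\notin F$, some $C_j$ contains $a$ and misses $F$. The empty face is no exception, since $|Q|\ge2$. We construct random faces $F_a\not\ni a$ such that
\begin{equation}
\label{eq:cover}
\sum_{a\in C}\Pr[F_a\cap C=\emptyset]=O(1)\qquad\forall\, C\subseteq Q.
\end{equation}
Summing over $C_1,\dots,C_s$ then gives $|Q|=O(s)$.

\emph{The faces.} Let $E=(1/3,2/3)\subset\mathbb R/\Z$, and let $\theta_1,\dots,\theta_7$ be independent and uniform in $\mathbb R/\Z$. Put
\[
S=\{i\in\Z:\theta_ji\in E\text{ for at least five indices }j\}.
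\]
If $i$, $k$ and $i+k$ all belonged to $S$, one index $j$ would serve all three. This is impossible because $(E+E)\cap E=\emptyset$. For $b\in Q$, write $b-a=(i,k)$ and count how many of $i,k,i+k$ lie in $S$. This count is a linear function of the vertex $b$ of $P_Q$, and it is at most $2$. Let $F_a$ be the face on which it equals $2$. Since $0\notin S$, we have $a\notin F_a$.

\emph{One point.} Let $E'=[3/8,5/8]\subset E$. For $b\ne a$, we can select two of the numbers $i,k,i+k$, called $\alpha_b$ and $\beta_b$, such that for uniform $\theta$
\begin{equation}
\label{eq:pair}
\Pr[\theta\alpha_b\in E',\ \theta\beta_b\in E']\ge1/28.
\end{equation}
Indeed, signs and common factors do not affect this probability. We may thus assume that the three numbers are $0\le m_1\le m_2\le m_3=m_1+m_2$, with $m_1,m_3$ coprime. If $m_3\ge4$, select $m_1$ and $m_3$. Given $\theta m_3$, the value $\theta m_1$ is uniform on $m_3$ equally spaced points, of which at least $\lfloor m_3/4\rfloor\ge m_3/7$ lie in $E'$. The remaining triples are $(0,1,1)$, $(1,1,2)$ and $(1,2,3)$. There we select $(1,1)$ or $(1,3)$, and every $\theta\in[11/24,13/24]$ succeeds.

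\emph{Many points.} Fix a continuous function $f:\mathbb R/\Z\to[0,1]$ that is $1$ on $E'$ and $0$ outside $E$. Put $\varepsilon=1/112$, and fix a real trigonometric polynomial $g$, of degree $D\ge1$, such that $|g(\zeta)g(\zeta')-f(\zeta)f(\zeta')|\le\varepsilon$ everywhere. Let $\Phi$ be the set of linear forms on $\Z^2$ with integer coefficients of absolute value at most $2D$. Call $C'\subseteq Q\setminus\{a\}$ \emph{spread} if, for each $\phi\in\Phi$, the nonzero values $\phi(b-a)$ with $b\in C'$ are distinct.

For a spread set of size $m\ge1$, consider
\[
\Gamma(\theta)=\frac1m\sum_{b\in C'}g(\theta\alpha_b)\,g(\theta\beta_b).
\]
By~\eqref{eq:pair}, its mean is at least $3\varepsilon$. Expand both factors, and group the terms by their two frequencies and by which two of $i,k,i+k$ were selected. There are $O(1)$ groups. Within a group, the nonconstant terms are distinct characters, and hence orthogonal. The variance of $\Gamma$ is therefore $O(1/m)$. By Chebyshev's inequality, $\Gamma\ge2\varepsilon$ with probability $1-O(1/m)$. In that event, at least $\varepsilon m$ points have $\theta\alpha_b,\theta\beta_b\in E$.

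Now expose $\theta_1,\dots,\theta_7$ in turn, starting from $C'$. If at least an $\varepsilon$-fraction of the current points have $\theta_j\alpha_b,\theta_j\beta_b\in E$, keep only those points. Otherwise, keep all of them and record a failure. The current set is always spread and has at least $\varepsilon^7m$ points. So each failure has conditional probability $O(1/m)$, and three or more failures have probability $O(m^{-3})$. With at most two failures, every surviving point has $\alpha_b,\beta_b\in S$ and lies in $F_a$. Hence
\begin{equation}
\label{eq:miss}
\Pr[F_a\cap C'=\emptyset]=O(m^{-3}).
\end{equation}

\emph{Summation.} For $a\in C$, choose a maximal spread subset $C'_a$ of $C\setminus\{a\}$. Consider the polynomial in $b\in\mathbb R^2$ given by
\[
\prod\bigl(\phi(b-a)-\phi(b'-a)\bigr),
\]
where the product is over $\phi\in\Phi$ and $b'\in C'_a$ with $\phi(b'-a)\ne0$. It is nonzero at $a$. It vanishes on $C'_a$, and by maximality on all of $C\setminus\{a\}$. The polynomials for different $a\in C$ are thus linearly independent, and their degrees are at most $|\Phi||C'_a|$. Consequently, only $O((m+1)^2)$ points $a\in C$ have $|C'_a|\le m$. Grouping them by the dyadic size of $|C'_a|$ and using~\eqref{eq:miss}, we bound the sum in~\eqref{eq:cover} by $O(1+\sum_{j\ge0}4^j8^{-j})=O(1)$.
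\end{proof}

\subsection{The cost of minimum up times}

It remains to find $P_Q$ inside the UC polytope. The start-up time will encode $i$, and the shut-down time in one scenario will encode $k$. In the other scenario, the unit stops as early as its minimum up time allows. This creates two ramping costs whose cross terms in $i$ and $k$ cancel.

\begin{theorem}
\label{thm:lower}
For all integers $r\ge2$ and $M\ge1$, there is a unit with $\RU=\RD$ and $L=14r+1$, and a tree with $2M$ scenarios, $T=18r+1$ and $N=1+M(28r+1)$, such that every extended formulation of $\conv(X)$ has $\Omega(NL)$ inequalities.
\end{theorem}
\begin{proof}
Take $\rho=1/2$, $\kappa=4r$, $\sigma^{\rm su}=\sigma^{\rm sd}=0$ and any minimum down time. Below the root, attach $M$ copies of a fork. A fork is a single path through periods $2,\dots,8r$, followed by two branches through periods $8r+1,\dots,T$. Within a scenario, we index nodes by their periods.

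All schedules satisfy $x_t-x_{t-1}\le u_{t-1}/2$ and $x_{t-1}-x_t\le u_t/2$. Set $u_1=0$, which makes the forks independent. In each fork, impose the following conditions in turn:
\begin{enumerate}
\item $v_t=0$ unless $t\in\{2,4,\dots,2r\}$.
\item $x_t-x_{t-1}=u_{t-1}/2$ for $2\le t\le6r$, and also for $8r<t\le10r$ in the second scenario.
\item $x_{t-1}-x_t=u_t/2$ for $t>10r$ in both scenarios.
\item $\sum_tu_t=Lu_{2r}$ in the first scenario.
\item In the second scenario, $u_T=0$, and $w_t=0$ unless $t=16r+2k+1$ with $1\le k\le r$.
\end{enumerate}
Each condition makes tight an inequality that is valid under the earlier ones. Together they define a face of $\conv(X)$.

In a schedule on this face, a fork is either down throughout or has a single start-up, in some period $2i$ with $1\le i\le r$. In the latter case, the last period up is $14r+2i$ in the first scenario. In the second it is $16r+2k$, for some $1\le k\le r$. Conditions 2) and 3) give $x_{6r}=3r-i$. They give $x_{10r}=3r+k$ in the second scenario, and hence $x_{8r}=2r+k$. In the first scenario they give $x_{10r}=2r+i$.

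For $1\le j\le2r$, write $\bar y_j=y_{6r+j}$, and write $\hat y_j=y_{8r+j}$ in the first scenario. Then
\begin{equation}
\label{eq:sums}
\textstyle\sum_j\bar y_j=i+k,\qquad \sum_j\hat y_j=r+i-k.
\end{equation}
Conversely, all $i,k\in\{1,\dots,r\}$ and all $\bar y,\hat y\in[0,1]^{2r}$ satisfying~\eqref{eq:sums} give a schedule. Indeed, $x$ stays in $[r,4r]$ during periods $6r,\dots,10r$, and the unit is up for at least $L$ periods in both scenarios.

It follows from~\eqref{eq:sums} that
\begin{align*}
\sum_{j=1}^{2r}(2j-1)(\bar y_j+\hat y_j)&\ge(i+k)^2+(r+i-k)^2\\
&=(2i^2+2ri+r^2)+(2k^2-2rk).
\end{align*}
Equality holds exactly when $\bar y$ and $\hat y$ both consist of ones followed by zeros. The right-hand side has no term in $ik$. It is therefore a linear function of the indicators $v_{2i}$ and $w_{16r+2k+1}$, the latter taken in the second scenario. In this form, the inequality also holds with equality when the fork is down. Making it tight in every fork gives a smaller face. This face is the product, over the forks, of the convex hull of $0$ and one schedule for each pair $(i,k)$.

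Intersect this face with the hyperplane on which the $M$ variables $u_{2r}$ sum to $1$. The result is the convex hull of the $Mr^2$ schedules of the face in which exactly one fork is used. In that fork, the start-up indicators form $e_i$ and the shut-down indicators of the second scenario form $e_k$. The differences $\bar y_j-\bar y_{j+1}$, with $\bar y_{2r+1}=0$, form $e_{i+k}$. So the intersection maps linearly onto $P_Q$, where
\[
Q=\{(i+2r\nu,\ k+2r\nu):1\le i,k\le r,\ 1\le\nu\le M\}.
\]
Passing to faces, intersecting with a hyperplane and taking a linear image add no inequalities to an extended formulation. Lemma~\ref{lem:hard} gives the bound $\Omega(Mr^2)=\Omega(NL)$.
\end{proof}

\subsection{Overview of proven convex hulls}

Table~\ref{tab:overview} places the two theorems among the earlier results on ramping. For a fixed rational ratio $\RU/\RD$, the number $q$ is bounded, and Theorem~\ref{thm:upper} gives size $NL\,T^{o(1)}$. For equal rates, Theorem~\ref{thm:lower} matches this bound. The following remark shows that it does so for every other fixed ratio as well.

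Let $\rho=a/b$ with integers $0<a<b$. Replace each step of a fork by $2b$ consecutive periods, and let start-ups and last up periods occur only at the ends of these groups. A full-rate group raises $x$ by $2(b-a)$ or lowers it by $2a$. With the stretches of the fork lengthened by constant factors, the same conditions turn~\eqref{eq:sums} into the sums $4((b-a)i+ak)$ and $4a(i-k)$, up to additive integer constants. Weighting the two squares by $a$ and $b-a$ again cancels the term in $ik$. Lemma~\ref{lem:hard} then applies to the points $((b-a)i,ak)$.

\begin{table}[t]
\centering
\caption{Single-unit convex hulls with ramping}
\label{tab:overview}
\begin{tabular}{lll}
\hline
Problem & Description & Proven by\\
\hline
One scenario, $T=2$ & original variables & \cite{elgersma}\\
One scenario, any $T$ & size $O(T^3)$ & \cite{knueven,guan,bacci}\\
Tree, $T=2$, equal rates & original variables & \cite{panS}\\
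Any tree, equal rates & order $NLK$ states & \cite{guan}\\
Any tree, any rates & size $qNL\,T^{o(1)}$ & Theorem~\ref{thm:upper}\\
Worst case, equal rates & size $\Omega(NL)$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\end{table}

\subsection{Extension to investment UC problems}

Elgersma et al.~\cite{elgersma} showed that their hulls remain exact when a binary investment variable $u^{\rm inv}$ is added. The same holds here, for an investment made before the first period.

\begin{proposition}
In the formulation~\eqref{eq:dual} of Theorem~\ref{thm:upper}, replace $\mathbf b^\top\mu=1$ by $\mathbf b^\top\mu=u^{\rm inv}$ and $0\le u^{\rm inv}\le1$. The result describes the convex hull of $(X\times\{1\})\cup\{(0,0)\}$.
\end{proposition}
\begin{proof}
For $u^{\rm inv}>0$, scaling $\mu$ shows that the system describes $u^{\rm inv}\conv(X)$. For $u^{\rm inv}=0$, the point $\xi=0$ is feasible. Every feasible $\xi$ is then a recession direction of the bounded set $\conv(X)$, so there is no other.
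\end{proof}

\section{Conclusion}

We extended the convex hull of Model II-E2 from two deterministic periods to arbitrary scenario trees, using auxiliary variables. For equal ramp rates, size $NL\,T^{o(1)}$ always suffices and size $\Omega(NL)$ can be necessary. Slow ramping alone is therefore cheap to convexify. Combined with a long minimum up time, it rules out an exact formulation with a number of constraints comparable to that of model~\eqref{eq:model}, even for two scenarios.

For ratios of the ramp rates with large denominators, the two bounds differ by the factor $q\le T$, and we do not know whether this factor is needed. The constants in Lemma~\ref{lem:core} are large, so we make no claim about solution times.

\appendix[Proof of Lemma~\ref{lem:core}]

We cut the grid into blocks and let distant blocks share one recursive test. The error that this causes is paid from the slack between them. Sharing of this kind was used for polygons and other low-dimensional polytopes by Shitov~\cite{shitov} and by Kwan et al.~\cite{kwan}.

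\begin{proof}
We may assume that $h$ is a power of two, by extending $Z$ convexly and $\varphi,\psi$ by large values. Consider functions of the form
\[
G(i,k)=\varphi(i)+\psi(k)+Z(k-i).
\]
Call $G$ \emph{plain} if it has such a representation with $\varphi,\psi,Z\ge0$. Taking mixed differences shows that two representations of one function differ by $(\alpha i+\alpha',\ -\alpha k+\alpha'',\ \alpha(k-i)-\alpha'-\alpha'')$ for some $\alpha,\alpha',\alpha''$. Plainness therefore has a test of size $O(h)$.

\emph{The test.} For $h=1$, require $G\ge0$. Otherwise, write $h=Bg$ with $B\ge2$ a power of two. Cut the grid into blocks $\beta=(I,J)\in\{0,\dots,B-1\}^2$ of side $g$, and let $G_\beta$ be the restriction of $G$ to $\beta$ in local coordinates. For $p=1,\dots,5$, put $d_p=(7p,7p-42)$. A \emph{line} of direction $p$ consists of all blocks of the form $\beta+md_p$ with $m\in\Z$, for a fixed $\beta$. Each block lies on five lines. There are at most $42B$ lines of each direction.

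For each line $\Lambda$, introduce a function $G^\Lambda$ of the above form on a grid of side $g$, and apply the test to it recursively. Require that
\begin{equation}
\label{eq:plain}
G_\beta-\sum_{\Lambda\ni\beta}G^\Lambda\ \text{ is plain, for every block }\beta.
\end{equation}
By induction, every accepted function is nonnegative. The size satisfies $S(h)\le210B\,S(h/B)+O(Bh)$. For the initial $h$, use $B=2^{\lceil\sqrt{\log_2h}\,\rceil}$ at every depth, with a smaller value at the last depth if necessary. There are at most $\lceil\sqrt{\log_2h}\,\rceil$ depths, so $S(h)=h\,2^{O(\sqrt{\log h})}$.

The test accepts all plain functions. It is also invariant under exchanging $i$ and $k$, which maps $d_p$ to $-d_{6-p}$.

\emph{Reduction to basic functions.} Call $G$ \emph{basic} if
\begin{equation}
\label{eq:basic}
G(i,k)=A(i)-A(j)+\min\{(j-i)^+,H\},\quad j=k-s.
\end{equation}
Here $s\in\Z$, the function $A:\Z\to\mathbb R$ has increments in $[0,1]$ and is constant on both tails, and its total increase $|A|$ is at most $H/4$.

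A convex $Z$ is an affine function plus a nonnegative combination of the functions $(k-i-s)^+$. The affine part can be moved into $\varphi$ and $\psi$. If nothing else remains, a nonnegative $G$ is plain. Otherwise, by Lemma~\ref{lem:split}, it suffices to accept the nonnegative functions $\varphi(i)+\psi(k)+(k-s-i)^+$.

For such a function, put $A(j)=\min_i[\varphi(i)+(j-i)^+]$. Its increments lie in $[0,1]$, and we have $\varphi(i)\ge A(i)$ and $\psi(k)\ge-A(k-s)$. Make $A$ constant outside an interval containing all relevant $i$ and $j$, and take $H$ large. The function is then a basic function plus a plain one.

It remains to show that basic functions, and hence their transposes, are accepted. We use induction along the recursion. Basic functions are nonnegative, which settles $h=1$. Fix $G$ as in~\eqref{eq:basic}. Put $\bar A(i)=i-A(i)$, which also has increments in $[0,1]$. For an interval $Y$, write $A(Y)$ and $\bar A(Y)$ for the increases over $Y$.

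For a block $\beta=(I,J)$, let $\omega=(J-I)g-s$. On this block we have $|j-i-\omega|<g$. Call $\beta$ \emph{near} if $|\omega|\le3g$, and \emph{far} otherwise. A step $d_p$ lowers $\omega$ by $42g$, so each line contains at most one near block.

\emph{Near blocks.} On a near block, all values of $i$ and $j$ lie in $Y_\beta=[(I-3)g,(I+4)g]$. Put $\delta_\beta=\min\{A(Y_\beta),\bar A(Y_\beta)\}$. If $\delta_\beta=A(Y_\beta)$, then $4\delta_\beta\le H$, and we set
\[
G'_\beta=A(i)-A(j)+\min\{(j-i)^+,4\delta_\beta\}.
\]
Otherwise $H\ge4A(Y_\beta)>14g$, so $G_\beta=\bar A(j)-\bar A(i)+(i-j)^+$, and we set
\[
G'_\beta=\bar A(j)-\bar A(i)+\min\{(i-j)^+,4\delta_\beta\}.
\]
Making $A$ or $\bar A$ constant outside $Y_\beta$ shows that $G'_\beta$ is basic or the transpose of a basic function. By induction, it is accepted. The difference $G_\beta-G'_\beta$ is a nonnegative function of $k-i$, so it is plain. The function $5\delta_\beta-G'_\beta$ is plain as well. In the first case it equals
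\begin{multline*}
[A(\max Y_\beta)-A(i)]+[A(j)-A(\min Y_\beta)]\\
+[4\delta_\beta-\min\{(j-i)^+,4\delta_\beta\}],
\end{multline*}
and the second case is symmetric.

Set $G^\Lambda=G'_\beta/5$ if $\Lambda$ contains a near block $\beta$, and $G^\Lambda=0$ otherwise. Then~\eqref{eq:plain} holds for all near blocks.

\emph{Far blocks.} Let $\beta=(I,J)$ be far. Let $\delta$ be the sum of $\delta_{\beta'}$ over the near blocks $\beta'$ on its five lines. By the previous step, $\delta-\sum_{\Lambda\ni\beta}G^\Lambda$ is plain. It suffices to show that $G_\beta-\delta$ is plain.

If such near blocks exist, they have the form $\beta+md_p$, where $m\ne0$ is the unique integer with $|\omega-42mg|\le3g$. Their intervals are among
\[
[(I+7mp-3)g,\ (I+7mp+4)g],\qquad p=1,\dots,5.
\]
These five intervals have disjoint interiors, and their union is an interval $Y$. If $m>0$, then $i<(I+1)g$ and $j\ge(I+42m-3)g$ on $\beta$. If $m<0$, then $i\ge Ig$ and $j<(I+42m+4)g$. In both cases, $Y$ lies between the values of $i$ and the values of $j$ on $\beta$, and
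\[
\delta\le\min\{A(Y),\bar A(Y)\}.
\]
If there are no such near blocks, then $\delta=0$, and we take for $Y$ a single integer between these values. Three cases remain.

If $\omega<-3g$, then $j<i$ on $\beta$, and
\[
G_\beta=[A(i)-A(\max Y)]+[A(\min Y)-A(j)]+A(Y).
\]
If $\omega>3g$ and $H\ge\omega+g$, then
\[
G_\beta=[\bar A(j)-\bar A(\max Y)]+[\bar A(\min Y)-\bar A(i)]+\bar A(Y).
\]
If $\omega>3g$ and $H<\omega+g$, then $j-i>\omega-g>H/2\ge2|A|$, and
\begin{multline*}
G_\beta=[A(i)-\min A]+[\max A-A(j)]\\
+[\min\{j-i,H\}-2|A|]+|A|.
\end{multline*}
In each case, every bracket is a nonnegative function of $i$, of $k$ or of $k-i$ alone, and the last term is at least $\delta$. Hence $G_\beta-\delta$ is plain.
\end{proof}

\begin{thebibliography}{99}
\bibitem{rajan} D. Rajan and S. Takriti, ``Minimum up/down polytopes of the unit commitment problem with start-up costs,'' IBM Research Report RC23628, 2005.
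\bibitem{gentile} C. Gentile, G. Morales-Espa\~na, and A. Ramos, ``A tight MIP formulation of the unit commitment problem with start-up and shut-down constraints,'' \emph{EURO J. Comput. Optim.}, vol.~5, 2017.
\bibitem{damci} P. Damc\i-Kurt, S. K\"u\c{c}\"ukyavuz, D. Rajan, and A. Atamt\"urk, ``A polyhedral study of production ramping,'' \emph{Math. Program.}, vol.~158, 2016.
\bibitem{elgersma} M. B. Elgersma, K. I. Aardal, M. M. de Weerdt, and G. Morales-Espa\~na, ``Tight formulations for unit commitment with different levels of details -- Part I: Models and theoretical insights,'' arXiv:2607.07421, 2026.
\bibitem{tian} B. Tian, K. Pan, and C.-L. Li, ``A polyhedral study on unit commitment with a single type of binary variables,'' arXiv:2602.22058, 2026.
\bibitem{pan3} K. Pan and Y. Guan, ``A polyhedral study of the integrated minimum-up/-down time and ramping polytope,'' arXiv:1604.02184, 2016.
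\bibitem{panT} K. Pan and Y. Guan, ``Convex hulls for the unit commitment polytope,'' arXiv:1701.08943, 2017.
\bibitem{knueven} B. Knueven, J. Ostrowski, and J. Wang, ``The ramping polytope and cut generation for the unit commitment problem,'' \emph{INFORMS J. Comput.}, vol.~30, 2018.
\bibitem{guan} Y. Guan, K. Pan, and K. Zhou, ``Polynomial time algorithms and extended formulations for unit commitment problems,'' \emph{IISE Trans.}, vol.~50, 2018; arXiv:1608.00042.
\bibitem{bacci} T. Bacci, A. Frangioni, C. Gentile, and K. Tavlaridis-Gyparakis, ``New mixed-integer nonlinear programming formulations for the unit commitment problems with ramping constraints,'' \emph{Oper. Res.}, vol.~72, 2024.
\bibitem{jiang} R. Jiang, Y. Guan, and J.-P. Watson, ``Cutting planes for the multistage stochastic unit commitment problem,'' \emph{Math. Program.}, vol.~157, 2016.
\bibitem{panS} K. Pan and Y. Guan, ``Strong formulations for multistage stochastic self-scheduling unit commitment,'' \emph{Oper. Res.}, vol.~64, 2016.
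\bibitem{conforti} M. Conforti, M. Di Summa, F. Eisenbrand, and L. A. Wolsey, ``Network formulations of mixed-integer programs,'' \emph{Math. Oper. Res.}, vol.~34, 2009.
\bibitem{martin} R. K. Martin, R. L. Rardin, and B. A. Campbell, ``Polyhedral characterization of discrete dynamic programming,'' \emph{Oper. Res.}, vol.~38, 1990.
\bibitem{hoffman} A. J. Hoffman, ``On simple linear programming problems,'' in \emph{Proc. Sympos. Pure Math.}, vol.~7, 1963.
\bibitem{smawk} A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber, ``Geometric applications of a matrix-searching algorithm,'' \emph{Algorithmica}, vol.~2, 1987.
\bibitem{yannakakis} M. Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{J. Comput. Syst. Sci.}, vol.~43, 1991.
\bibitem{erdos} P. Erd\H{o}s, ``Extremal problems in number theory,'' in \emph{Proc. Sympos. Pure Math.}, vol.~8, 1965.
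\bibitem{ruzsa} I. Z. Ruzsa, ``Essential components,'' \emph{Proc. London Math. Soc.}, vol.~54, 1987.
\bibitem{shitov} Y. Shitov, ``Sublinear extensions of polygons,'' arXiv:1412.0728, 2014.
\bibitem{kwan} M. Kwan, L. Sauermann, and Y. Zhao, ``Extension complexity of low-dimensional polytopes,'' \emph{Trans. Amer. Math. Soc.}, vol.~375, 2022; arXiv:2006.08836.
\end{thebibliography}

\end{document}
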